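# Two Payoff Entries per Action: Limits of Adaptive-Gain Set-Point Regulation in Replicator Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a payoff matrix an adaptive-gain controller must act on to steer a replicator equation to a prescribed interior state when the game is unknown. We use the scheme of Zino, Ye, Calafiore, and Rizzo, extended to several gains and $n$ actions. The gains are nonnegative, they must converge, and their growth rates are $C^1$ functions of the population state on the closed simplex. We construct one controller that succeeds in every $n$-action matrix game, from every interior initial condition. It has $n$ gains and acts on at most two entries per row, $2n-3$ in total for $n\ge3$. For $n=2$, it settles the open case of coordination games. We prove that fewer gains never suffice, and that one entry per row does not suffice for $n\ge4$. The total number of entries must be at least $n+(1-o(1))\log_2 n$; a gap with $2n-3$ remains for $n\geq5$. If success is required only from a game-dependent set of initial conditions of positive measure, the minimum is exactly $n+1$ for $n\ge4$.

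## 1 Introduction

The replicator equation describes a population whose members imitate the actions that earn more [1]. A policymaker who wants the population to split among the actions in given proportions can change what the actions earn. One approach pays subsidies computed from the population state, with a size chosen from information on the payoffs [2, 3]. A second approach, due to Zino, Ye, Calafiore, and Rizzo [4, 5], adds a gain $g$ to one entry of the payoff matrix and adapts it through $\dot g=\phi(x)g$. It has since been applied to the logit dynamics [6].

The second approach is attractive because it touches only one entry and needs little information on the game. Its reach, however, is unclear. The set-point regulation results of [4] concern two actions. They require knowing the class of the game and the direction in which to push, and they leave coordination games open. One may ask whether these restrictions can all be removed, and how many entries must then be controlled.

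In this paper, we remove all of them and bound the cost in entries. We fix an interior target, and call a controller *universal* if, for every matrix game and almost every initial condition, the state reaches the target and the gains converge. Our contribution is threefold.

1. We construct a universal controller with $n$ gains, each acting on at most two entries of one row. It acts on $\max\{2,2n-3\}$ entries (Theorem 1).
2. We prove that $n$ gains are necessary, and that two entries in some row are necessary when $n\geq4$. Theorem 1 is thus optimal in both respects. For $n\ge4$, we also prove that more than $n+\log_2n-\log_2\log_2n-5$ entries are necessary (Theorem 2).
3. We show that $n+1$ entries suffice if the initial gains can be tuned using a bound on the payoffs and a compact set containing the initial state (Theorem 3). This number is optimal for $n\geq 4$.

Technically, our controller follows the standard Lyapunov design of adaptive laws [7], with the term $g-\bar g\ln g$ used in [4]. With relative entropy as the Lyapunov function, this design needs $\binom n2$ entries (Remark 1). We reach a linear number by building a sparse nonnegative game with a globally stable equilibrium. The classical sparse candidate, the hypercycle, is unstable for $n\ge5$ [1, Ch. 12]. Our game has companion form. Nonnegative matrices of this form are known to realize spectra with all eigenvalues but one in the left half-plane [8], but here we need global nonlinear stability. At the boundary of the simplex we use Jansen's averaging argument [9].

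The lower bound relates cycles of a graph to coefficients of a stable polynomial, as in the theory of sparse stable matrices [10, 11]. That theory does not apply directly, because adaptation can stabilize a game that is unstable when the gains are frozen (Remark 2). We are not aware of earlier bounds on the number of entries needed for this problem.

Section 2 presents the model and the control problems. Sections 3–5 contain the three theorems, and Section 6 discusses what remains open.

## 2 Population Games and Closed-loop Control Scheme

### 2.1 Controlled replicator equation

There are $n\ge2$ actions, labeled $0,\dots,m$ with $m=n-1$. The population state $x$ belongs to the probability simplex $\Delta$, whose relative interior is $\Delta^\circ$. A game is a matrix $A\in\mathbb R^{n\times n}$. We fix a target $\bar x\in\Delta^\circ$ and write
$$X=\operatorname{diag}(\bar x),\qquad y_i=x_i/\bar x_i .$$

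An *adaptive-gain controller* consists of nonnegative control matrices $G_1,\dots,G_k$ and adaptation rates $\phi_1,\dots,\phi_k\in C^1(\Delta)$. These may depend on $\bar x$, but not on $A$. The controlled replicator equation is
$$
\dot x_i=x_i\big((Mx)_i-x^\top Mx\big),\qquad \dot g_e=\phi_e(x)g_e,\qquad M=A+\sum_{e=1}^k g_eG_e , \tag{1}
$$
with initial condition in $\Omega=\Delta^\circ\times(0,\infty)^k$. The gains grow at most exponentially, so solutions exist for all time and remain in $\Omega$. The scheme of [4] has $n=2$, $k=1$, and a control matrix with a single unit entry.

Let $E$ be the set of *controlled entries*, namely those that are nonzero in some $G_e$. We identify $E$ with the directed graph that has an arc $i\to j$ for each $(i,j)\in E$, loops included.

### 2.2 Problem formulation

**Definition 1.** The controller *regulates* the game $A$ from an initial condition if $x(t)\to\bar x$ and $g(t)$ has a finite limit.

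**Problem 1 (Universal regulation).** Design a controller that regulates every game from almost every initial condition in $\Omega$.

**Problem 2 (Tuned regulation).** Design a controller that regulates every game from a subset of $\Omega$ of positive Lebesgue measure. The subset may depend on the game.

Every solution of Problem 1 solves Problem 2. Definition 1 allows limit gains equal to zero, which strengthens the lower bounds. In our constructions the limits are positive, as required in [4].

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Universal Regulation Problem

### 3.1 A sparse, globally stable game

Let $\varepsilon=1/(100n^3)$. Set $\varepsilon_1=1$, $\varepsilon_j=\varepsilon^{j-2}$ for $2\le j\le m$, and $\varepsilon_{m+1}=0$. Define the nonnegative matrix $B$ by
$$
(Bx)_i=(1-\varepsilon_{i+1})y_0+\varepsilon_{i+1}y_{i+1},\qquad i=0,\dots,m, \tag{2}
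$$
where the last term is absent for $i=m$. Rows $0$, $1$, and $m$ have one nonzero entry, and the other rows have two. Hence $B$ has $\max\{2,2n-3\}$ nonzero entries. Moreover, $B\bar x=\mathbf 1$.

Let $\Phi_t$ be the flow of the uncontrolled replicator equation of the game $B$. Define
$$U(x)=\sum_i\bar x_i\ln\frac{\bar x_i}{x_i},\qquad \Lambda(x)=(\bar x-x)^\top Bx ,$$
so that $\dot U=-\Lambda$ along $\Phi_t$.

**Lemma 1.** *For every compact $\mathcal K\subset\Delta^\circ$, there are $c,C>0$ such that $U(\Phi_tx)\le Ce^{-ct}U(x)$ for all $x\in\mathcal K$ and $t\ge0$.*

*Proof.* For $n=2$, the claim follows from $\dot U=-(x_1-\bar x_1)^2/(\bar x_0\bar x_1)$. For $n\ge3$, let $s=y_0+y_1+y_2$ and
$$
H=\ln\frac{s^3}{27y_0y_1y_2}+\sum_{j=3}^m j\ln\frac{(y_{j-1}+y_j)^2}{4y_{j-1}y_j}.
$$
This function vanishes only at $\bar x$ and has compact sublevel sets in $\Delta^\circ$. Define
$$
\theta_2=\frac{3}{2s}\Big(y_2-\frac s3\Big),\qquad D_2=\frac3{2s}\sum_{i=0}^2\Big(y_i-\frac s3\Big)^2,
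$$
and, for $j\ge3$,
$$
\theta_j=\frac{y_j-y_{j-1}}{y_j+y_{j-1}},\qquad D_j=(y_j+y_{j-1})\theta_j^2 .
$$

First, we compute $\dot H$. Put $v_j=\varepsilon_j(y_j-y_0)$ and $v_{m+1}=0$, so that $(Bx)_i=y_0+v_{i+1}$. The first term of $H$ has derivative
$$\sum_{i\le2}(3y_i/s-1)(Bx)_i=-D_2+2\theta_2v_3,$$
and the $j$th term has derivative $j\theta_j(v_{j+1}-v_j)$. Therefore,
$$
-\dot H=D_2+\sum_{j=3}^m\varepsilon_jQ_j,\qquad Q_j=(y_j-y_0)\big(j\theta_j-(j-1)\theta_{j-1}\big). \tag{3}
$$

Second, we bound $Q_j$. For every $j\ge2$, we have $|\theta_j|\le1$ and $y_j\theta_j^2\le D_j$. For $j=2$, the latter holds because three numbers with zero sum satisfy $d_0^2+d_1^2+d_2^2\ge\frac32d_2^2$. We also have
$$|\sqrt{y_j}-\sqrt{y_{j-1}}|\le\sqrt{D_j}\quad(j\ge3),\qquad |\sqrt{y_2}-\sqrt{y_0}|\le\frac{|y_2-s/3|+|y_0-s/3|}{\sqrt{s/3}}\le2\sqrt{D_2}.$$
Fix $j\ge3$ and let $R=2\sum_{i=2}^{j-1}\sqrt{D_i}$. Then $|\sqrt{y_{j-1}}-\sqrt{y_0}|\le R$, and hence
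$$
|y_{j-1}-y_0|\le R^2+2R\sqrt{y_{j-1}},\qquad |y_j-y_{j-1}|\le D_j+2\sqrt{D_jy_{j-1}} .
$$
Using $\sqrt{y_{j-1}}\,|\theta_j|\le\sqrt{D_j}$ and $\sqrt{y_{j-1}}\,|\theta_{j-1}|\le R/2$, we obtain
$$
\begin{aligned}
(y_j-y_{j-1})\theta_j&=D_j, & |(y_j-y_{j-1})\theta_{j-1}|&\le D_j+R\sqrt{D_j},\\
|(y_{j-1}-y_0)\theta_j|&\le R^2+2R\sqrt{D_j}, & |(y_{j-1}-y_0)\theta_{j-1}|&\le2R^2 .
\end{aligned}
$$
Consequently,
$$
Q_j\ge D_j-3jR\sqrt{D_j}-3jR^2\ge\tfrac12D_j-6j^2R^2\ge\tfrac12D_j-24n^3\sum_{i=2}^{j-1}D_i .
$$

Finally, we insert this bound into (3). Since $24n^3\varepsilon/(1-\varepsilon)\le1/4$, we get
$$\dot H\le-\tfrac14\sum_{j=2}^m\varepsilon_jD_j .$$
Take a sublevel set of $H$ that contains $\mathcal K$. It is positively invariant, and on it each of $U$, $H$, and $\sum_j\varepsilon_jD_j$ lies between two positive multiples of $|x-\bar x|^2$. The claim follows. ∎

**Lemma 2.** *Every equilibrium $x\in\partial\Delta$ of $\Phi_t$ satisfies $\Lambda(x)>0$.*

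*Proof.* Let $S$ be the support of $x$, and let $\rho=x^\top Bx$ be the common value of $(Bx)_i$ for $i\in S$. If $\rho=0$, then $\Lambda(x)=\bar x^\top Bx>0$, because no column of $B$ vanishes.

Suppose $\rho>0$, and let $l=\max S$. Then $\rho=(1-\varepsilon_{l+1})y_0$, so $0\in S$ and $\varepsilon_{l+1}<1$. If some $i<l$ had $i\in S$ and $i+1\notin S$, then $(Bx)_i=(1-\varepsilon_{i+1})y_0<\rho$, which is impossible. Hence $S=\{0,\dots,l\}$, with $l<m$. Every $i>l$ has $(Bx)_i=(1-\varepsilon_{i+1})y_0>\rho$, and so $\bar x^\top Bx>\rho$. ∎

The function $H$ would give adaptation rates that are discontinuous on $\partial\Delta$. We therefore replace it with a time average of $U$.

**Lemma 3.** *There is $T>0$ such that $U(x)-U(\Phi_Tx)\ge\frac14|x-\bar x|^2$ for all $x\in\Delta^\circ$.*

*Proof.* In the first step, which follows [9], we find $T_0$ such that $\int_0^{T_0}\Lambda(\Phi_tx)\,dt>0$ for all $x\in\partial\Delta$. Suppose that there is none. A weak limit of occupation measures is then an invariant probability measure on $\partial\Delta$ with $\int\Lambda\le0$. By ergodic decomposition, there is an ergodic measure $\mu$ with the same property.

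This measure is carried by the relative interior of a proper face, with support $S$. For $i\in S$, apply Birkhoff's theorem to $\frac{d}{dt}\ln x_i$ and use Poincaré recurrence. This gives
$$\int(Bx)_i\,d\mu=\int x^\top Bx\,d\mu .$$
Thus $p=\int x\,d\mu$ is a boundary equilibrium, and $\int\Lambda\,d\mu=\Lambda(p)>0$ by Lemma 2. This is a contradiction.

In the second step, we pass to the interior. By continuity, there are $a,L>0$ such that $U(\Phi_{T_0}x)\le U(x)-a$ whenever $U(x)\ge L$. Let $b=T_0\max_\Delta|\Lambda|$. Induction over intervals of length $T_0$ yields
$$
U(\Phi_tx)\le\max\{U(x)-a\lfloor t/T_0\rfloor,\;L+b\}+b .
$$
Hence, for large $T$, we have $U(\Phi_Tx)\le U(x)-1$ wherever $U(x)\ge L+2b+1$. On the compact set $\{U\le L+2b+1\}$, Lemma 1 gives $U(\Phi_Tx)\le U(x)/2$ for large $T$. The claim follows from $|x-\bar x|^2\le2$ and Pinsker's inequality $U\ge\frac12|x-\bar x|^2$. ∎

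### 3.2 Adaptive-gain controller

With $T$ from Lemma 3, define
$$
W(x)=\frac1T\int_0^TU(\Phi_tx)\,dt=U(x)+h(x),\qquad h(x)=-\int_0^T\Big(1-\frac tT\Big)\Lambda(\Phi_tx)\,dt .
$$
The function $h$ is smooth on a neighborhood of the closed simplex. For any reward vector $r$, the derivative of $W$ along $\dot x_i=x_i(r_i-x^\top r)$ is $w(x)^\top r$, where
$$
w_i(x)=x_i-\bar x_i+x_i\big(\partial_ih(x)-x^\top\nabla h(x)\big).
$$
The map $w$ is smooth on $\Delta$ and satisfies $\mathbf 1^\top w=0$. It vanishes at $\bar x$, which minimizes $W$. Together with Lemma 3, this gives
$$
|w(x)|\le C|x-\bar x|,\qquad w(x)^\top Bx\le-\frac1{4T}|x-\bar x|^2 . \tag{4}
$$

We consider two choices of control matrices. In the *row* implementation there are $n$ gains, and each control matrix is $B$ with all rows but one set to zero. In the *entry* implementation there is one gain for each nonzero entry of $B$, and its control matrix has a single unit entry in that position, as in [4]. In both cases, we set
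$$
\phi_e(x)=-w(x)^\top G_ex . \tag{5}
$$

**Theorem 1.** *In either implementation, controller (5) regulates every game $A\in\mathbb R^{n\times n}$ from every initial condition in $\Omega$, and the limit gains are positive. In particular, Problem 1 can be solved with $n$ gains, at most two entries per row, and $\max\{2,2n-3\}$ entries in total.*

*Proof.* In both implementations, $B=\sum_e\beta_eG_e$ with all $\beta_e>0$, and the vectors $G_e\bar x$ span $\mathbb R^n$. Write $M(g)=A+\sum_eg_eG_e$, and let $\mathcal L$ be the affine space of all $g$ with $M(g)\bar x\in\mathbb R\mathbf 1$.

First, we find reference gains. Choose $\alpha\in\mathbb R^k$ with $M(\alpha)\bar x=0$. For $\gamma>0$, the vector $\alpha+\gamma\beta$ lies in $\mathcal L$, and (4) gives
$$
w^\top M(\alpha+\gamma\beta)x=w^\top M(\alpha)(x-\bar x)+\gamma w^\top Bx\le\Big(C-\frac\gamma{4T}\Big)|x-\bar x|^2 .
$$
For $g\in\mathcal L$, we have $w^\top M(g)x=w^\top M(g)(x-\bar x)$. Hence a small change of $g$ within $\mathcal L$ changes this quantity by a small multiple of $|x-\bar x|^2$. Taking $\gamma$ large, we obtain a nonempty, relatively open set $\mathcal O\subset\mathcal L$ of positive vectors $g^*$ such that $w^\top M(g^*)x\le-|x-\bar x|^2$.

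Second, we prove that the state converges. For $g^*\in\mathcal O$, the function
$$V_{g^*}(x,g)=W(x)+\sum_e(g_e-g_e^*\ln g_e)$$
has compact sublevel sets in $\Omega$. By (5),
$$
\dot V_{g^*}=w^\top M(g)x+\sum_e(g_e-g_e^*)\phi_e=w^\top M(g^*)x\le-|x-\bar x|^2 .
$$
By LaSalle's principle, every trajectory is precompact in $\Omega$, and its limit points have the form $(\bar x,g)$ with $g\in\mathcal L$.

Third, we prove that the gains converge. Let $(\bar x,g')$ and $(\bar x,g'')$ be limit points of one trajectory. Each $V_{g^*}$ with $g^*\in\mathcal O$ takes the same value at both. Subtracting the resulting identities for $g^*$ and for $g^*+\eta(g'-g'')$, with $\eta>0$ small, gives
$$\sum_e(g_e'-g_e'')(\ln g_e'-\ln g_e'')=0 .$$
Hence $g'=g''$. ∎

**Example 1 (Two actions).** For $n=2$, inequality (4) holds with $W=U$ and $w=x-\bar x$, with a different constant. In the notation of [4], where $x$ is the share of the first action, the controller is
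$$
A(t)=\begin{bmatrix}a&b+g_1\\c+g_2&d\end{bmatrix},\qquad \dot g_1=(\bar x-x)(1-x)g_1,\qquad \dot g_2=(x-\bar x)x\,g_2 .
$$
It regulates every two-action game, including coordination games. Theorem 2 below shows that one gain cannot do so.

**Remark 1.** The choice $W=U$ cannot give a sparse controller for large $n$. It requires gains for which $M\bar x\in\mathbb R\mathbf 1$ and $(x-\bar x)^\top Mx\le0$. Perturbing only $x_i$ and $x_j$ gives $M_{ii}+M_{jj}\le M_{ij}+M_{ji}$. For $A=I$, one of $(i,j)$ and $(j,i)$ must then be controlled for every pair $i\ne j$, which takes $\binom n2$ entries.

## 4 Impossibility Results

We now bound what any controller of the form (1) must use. We start with three lemmas. The first is a consequence of local stability.

**Lemma 4.** *Suppose that a controller solves Problem 2. There is $\kappa\ge1$ with the following property. For every nonnegative game $A$ with $\lambda:=\max_i(A\bar x)_i\ge\kappa$, there are a number $\rho\ge\lambda$, a row-stochastic matrix $P$, and a real matrix $K$ such that:*

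1. *$P-AX/\rho$ is nonnegative and supported on $E$;*
2. *$\|K\|_\infty\le\kappa/\rho$;*
3. *$\det(\sigma^2I-\sigma P-K)=\sigma(\sigma-1)\chi(\sigma)$, where every root of the polynomial $\chi$ satisfies $\operatorname{Re}\sigma\le0$ and $|\sigma|\le2$.*

*Proof.* We use the following result [12, Theorem 2]. For a $C^1$ local diffeomorphism of a manifold, the points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Apply it to the time-one map of (1) on $\Delta^\circ\times\mathbb R^k$. It follows that (1) has an equilibrium $(\bar x,\bar g)$, with $\bar g\ge0$, whose Jacobian has no eigenvalue with positive real part.

At this equilibrium, $\bar g_e\phi_e(\bar x)=0$ for all $e$, and $M\bar x=\rho\mathbf 1$ for some $\rho\ge\lambda$. Let $P=MX/\rho$, which is stochastic and satisfies item 1.

Use coordinates $z\in\mathbb R^n/\mathbb R\mathbf 1$, with $x_i$ proportional to $\bar x_ie^{z_i}$. Let $\ell_e$ be the gradient of $\phi_e$ with respect to $z$ at $0$, so that $\ell_e^\top\mathbf 1=0$. With $\eta=g-\bar g$, the linearized system is
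$$
\dot z=\rho Pz+\sum_e\eta_eG_e\bar x \pmod{\mathbb R\mathbf 1},\qquad \dot\eta_e=\bar g_e\ell_e^\top z+\phi_e(\bar x)\eta_e .
$$
Define
$$\kappa=\max\{1,\max_e\|\ell_e\|_1\},\qquad K=\rho^{-2}\sum_e\bar g_eG_e\bar x\,\ell_e^\top .$$
Item 2 holds because $\sum_e\bar g_e(G_e\bar x)_i\le\rho$ for every $i$.

The matrix $\sigma^2I-\sigma P-K$ maps $\mathbf 1$ to $\sigma(\sigma-1)\mathbf 1$. Let $\chi(\sigma)$ be the determinant of the map that it induces on the quotient. Suppose that $\chi(\sigma)=0$ and $\sigma\ne0$, and let $z$ be a null vector of that map. Together with $\eta_e=\bar g_e\ell_e^\top z/(\rho\sigma)$, it forms an eigenvector of the Jacobian with eigenvalue $\rho\sigma$. Hence $\operatorname{Re}\sigma\le0$. Finally, $|\sigma|^2\le|\sigma|\,\|P\|_\infty+\|K\|_\infty\le|\sigma|+1$, so $|\sigma|\le2$. ∎

The second lemma is global. It expresses the race between the gain and the extinction of an action, which also motivates condition 3 in Theorems 1 and 3 of [4].

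**Lemma 5.** *If $E$ is not strongly connected, then for every compact subset of $\Omega$ there is a game that is not regulated from any point of that subset.*

*Proof.* There is a nonempty proper set $S$ of actions such that no $(i,j)\in E$ has $i\notin S$ and $j\in S$. Let $A_{ij}=\lambda$ for $i\in S$, and $A_{ij}=0$ otherwise. Put
$$\xi=\frac{\sum_{i\notin S}x_i}{\sum_{i\in S}x_i},\qquad \nu=\max_e\max_\Delta|\phi_e| .$$
Actions in $S$ earn at least $\lambda$. The others earn at most $Ce^{\nu t}\xi$, where $C$ depends on the controller and the compact set, but not on $\lambda$. Thus $\psi=e^{\nu t}\xi$ satisfies
$$\frac d{dt}\ln\psi\le C\psi+\nu-\lambda .$$
If $\lambda\geq\nu+C\psi(0)+1$ on the compact set, then $\psi$ decays exponentially. Hence $\xi\to0$, and $x$ does not converge to $\bar x$. ∎

The third lemma shows that four consecutive small coefficients force the next one to be small.

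**Lemma 6.** *Let $q(u)=\prod_{l=1}^N(1-\sigma_lu)$ be a real polynomial, with $\operatorname{Re}\sigma_l\le0$ and $|\sigma_l|\le2$ for all $l$. Write $(1-u)q(u)=\sum_jf_ju^j$. There is a constant $C$, depending only on $N$, such that*
$$|f_J|\le C\max_{J-4\le j<J}|f_j|\qquad\text{for every }J\ge5 .$$

*Proof.* The polynomial $q$ is a product of at most $N$ factors $1+au+bu^2$, with $0\le a,b\le4$. Its coefficients $q_j$ are therefore nonnegative. Differentiating the product gives
$$
jq_j\le4Nq_{j-1}+8Nq_{j-2}. \tag{6}
$$
If all $\operatorname{Re}\sigma_l<0$, the Hermite–Biehler theorem [13] shows that $\sum_iq_{2i}v^i$ and $\sum_iq_{2i+1}v^i$ have only real roots. Newton's inequalities state that a real-rooted polynomial $\sum_i a_iv^i$ with nonnegative coefficients satisfies $a_i^2\ge(1+1/i)a_{i-1}a_{i+1}$ for $i\geq1$. Hence
$$
q_j^2\ge(1+1/N)\,q_{j-2}q_{j+2},\qquad j\ge2 . \tag{7}
$$
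By continuity, (7) also holds when $\operatorname{Re}\sigma_l\le0$.

Let $\eta$ be the maximum in the statement. Since $f_j=q_j-q_{j-1}$, both $q_{J-5}$ and $q_{J-1}$ are at least $q_{J-3}-2\eta$. By (7), either $q_{J-3}\le2\eta$ or
$$q_{J-3}\ge\sqrt{1+1/N}\,(q_{J-3}-2\eta).$$
In both cases $q_{J-3}\le C\eta$. It follows that $q_{J-2},q_{J-1}\le C\eta$, and then $q_J\le C\eta$ by (6). This bounds $f_J=q_J-q_{J-1}$. ∎

**Theorem 2.** *Fix any target $\bar x\in\Delta^\circ$.*

1. *A controller that solves Problem 2 has at least $n$ gains and controls an entry in every row.*
2. *If $n\ge4$, it controls at least two entries in some row.*
3. *If $n\ge4$ and a controller with $n+d$ controlled entries solves Problem 1, then $n<20\,d\,2^d$. In particular, $d>\log_2n-\log_2\log_2n-5$.*

*Proof.* For item 1, observe that for every $A$ there must be $\bar g\ge0$ with
$$A\bar x+\sum_e\bar g_eG_e\bar x\in\mathbb R\mathbf 1 .$$
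Since $A\bar x$ is arbitrary, the vectors $G_e\bar x$ positively span the $(n-1)$-dimensional space $\mathbb R^n/\mathbb R\mathbf 1$. This requires $k\ge n$. If row $i$ were uncontrolled, no such $\bar g$ would exist when $A\bar x$ equals $-1$ in position $i$ and $0$ elsewhere.

For item 2, suppose that each row has exactly one controlled entry, and let $F$ be the adjacency matrix of $E$. Each cycle of length $l$ contributes the $l$th roots of unity to the spectrum of $F$, and each remaining vertex contributes a zero. Remove one eigenvalue $1$, and call the others $\omega_1,\dots,\omega_{n-1}$. One of them, $\omega$, has $\operatorname{Re}\omega\ge0$. Indeed, we can take $1$ if there are two cycles, $0$ if some vertex lies on no cycle, and $e^{2\pi \mathrm i/n}$ otherwise.

Apply Lemma 4 to the pure coordination game $A=\lambda X^{-1}$. Then $P=\mu I+(1-\mu)F$, with $\mu=\lambda/\rho\in(0,1]$. The coefficients of $\chi$ differ by $O(1/\rho)$ from those of
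$$
\chi_0(\sigma)=\sigma^{n-1}\prod_l\big(\sigma-\mu-(1-\mu)\omega_l\big).
$$
Let $\lambda\to\infty$ along a sequence on which $\mu\to\mu_0$. Continuity of the roots gives $\mu_0+(1-\mu_0)\operatorname{Re}\omega\le0$. Hence $\mu_0=0$ and $\operatorname{Re}\omega=0$.

Take a small closed disc centered at $\omega$ that contains no other element of $\{0,\omega_1,\dots,\omega_{n-1}\}$. The sum of the roots of $\chi$ in this disc is $\frac1{2\pi \mathrm i}\oint\sigma\chi'/\chi\,d\sigma$. It therefore differs by $O(1/\rho)$ from the corresponding sum for $\chi_0$, which is $p(\mu+(1-\mu)\omega)$ for an integer $p\ge1$. Its real part is $(p\lambda+O(1))/\rho$, which is positive for large $\lambda$. This contradicts Lemma 4.

For item 3, the graph $E$ is strongly connected by Lemma 5, and $d\ge1$ by items 1 and 2. Suppose that $n\ge20d2^d$. We proceed in three steps: we find a long path without branching, we find a gap in the sizes of the unions of cycles, and we use the game to insert a cycle into that gap.

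In the first step, call a vertex *branching* if its out-degree is at least two. There are between $1$ and $d$ such vertices, and at most $2d$ arcs leave them. From the head of each of these arcs, follow the unique outgoing arcs until a branching vertex is reached. By strong connectivity, this gives simple paths that cover all the vertices. One of them has at least $n/(2d)\ge5\cdot2^{d+1}$ vertices, and all its vertices but the last have out-degree one.

In the second step, let $\mathcal S$ be the set of the numbers of vertices of the nonempty unions of vertex-disjoint cycles of $E$. Each such union belongs to the binary cycle space of the underlying connected multigraph, which has dimension $d+1$. Thus $|\mathcal S|<2^{d+1}$. Hence there is a multiple $J$ of $5$, with $5\le J\le5\cdot2^{d+1}$, such that none of $J-4,\dots,J$ lies in $\mathcal S$.

In the third step, let $i_1,\dots,i_J$ be the first $J$ vertices of the long path. Since $J\notin\mathcal S$, the entry $(i_J,i_1)$ is not controlled. Let $A$ have the single nonzero entry $A_{i_Ji_1}=\lambda/\bar x_{i_1}$, and apply Lemma 4. We get
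$$P_{i_Ji_1}=\lambda/\rho,\qquad P_{i_li_{l+1}}=1\quad(l<J).$$
The coefficient of $u^j$ in $\det(I-uP)$ is a signed sum of the weights of the unions of disjoint cycles that cover $j$ vertices. A union that uses the arc $i_J\to i_1$ must contain the whole cycle $i_1,\dots,i_J$. Therefore, this coefficient is $0$ for $J-4\le j<J$, and it is $-\lambda/\rho$ for $j=J$.

By item 2 of Lemma 4, the coefficients $f_j$ of $\det(I-uP-u^2K)$ differ from these by $O(1/\rho)$, uniformly in $\lambda$. By item 3 of Lemma 4, this determinant equals $(1-u)\prod_l(1-\sigma_lu)$, where the $\sigma_l$ are the $2n-2$ roots of $\chi$. Lemma 6 now gives
$$\lambda/\rho\le C/\rho ,$$
with $C$ independent of $\lambda$. This is false for large $\lambda$, so $n<20d2^d$. The last assertion is immediate if $d>\log_2n$, and otherwise it follows from $2^d>n/(20\log_2n)$. ∎

## 5 Tuned Regulation Problem

By Theorem 2, Problem 2 needs at least $n+1$ entries when $n\ge4$. We show that this number is attained.

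Let $n\ge3$. We use single-entry gains $g_0,\dots,g_m$ and $g_*$, which add the following amounts to the rewards:

| Action | $0$ | $1$ | $2$ | $i\ge3$ |
|---|---|---|---|---|
| Subsidy | $g_0y_1$ | $g_1y_0+g_*y_2$ | $g_2y_0$ | $g_iy_1$ |

Let $\Sigma$ be the positive definite tridiagonal matrix indexed by $2,\dots,m$, with $2$ on the diagonal and $-1$ next to it. With $\hat y=(y_j-y_0)_{j=2}^m$, define the affine adaptation rates
$$
\phi_1=\phi_*=0,\qquad \phi_0=y_1-y_0,\qquad \phi_2=-(\Sigma\hat y)_2,\qquad \phi_i=\phi_0-(\Sigma\hat y)_i\quad(i\ge3). \tag{8}
$$

**Theorem 3.** *Let $n\ge3$. For every $\lambda>0$ and every compact $\mathcal K\subset\Delta^\circ$, there is $\gamma_0$ with the following property. Controller (8) regulates every game with $\max_{ij}|A_{ij}|\le\lambda$, with positive limit gains, whenever $x(0)\in\mathcal K$ and*
$$
\gamma:=g_*(0)>\gamma_0,\qquad |g_1(0)+\gamma-\gamma^2|<1,\qquad |g_i(0)-\gamma^2|<1\quad(i\in\{0,2,\dots,m\}).
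$$
*In particular, it solves Problem 2. The least number of entries that solves Problem 2 is therefore $n+1$ for every $n\ge4$.*

*Proof.* In the first step, we separate the time scales. The gains $g_1$ and $g_*=\gamma$ are constant. Let $a=A\bar x$. For $i\in\{0,2,\dots,m\}$, the equilibrium gains are
$$\bar g_i=g_1+\gamma+a_1-a_i=\gamma^2+O(1).$$
Put $z_i=\ln(y_i/y_0)$, and introduce
$$
\begin{gathered}
\xi=\ln(g_0/\bar g_0),\qquad s=z_1+\xi,\qquad \zeta_2=z_2-z_1,\qquad v_2=\gamma\ln(g_2/\bar g_2),\\
\zeta_i=z_i,\qquad v_i=\gamma\big(\ln(g_i/\bar g_i)-\xi\big)\qquad(i\ge3).
\end{gathered}
$$
Write $Y=(\zeta,v)$ and $Z=(Y,s,\xi)$. A prime denotes differentiation with respect to the time $\tau$ defined by $d\tau=y_0\,dt$.

For $Z$ in any fixed ball, $(Ax)_i/y_0=a_i+O(|Z|)$. Substituting into (1), we obtain
$$
\begin{aligned}
\xi'&=e^{s-\xi}-1, & s'&=-\bar g_0(e^s-1)+O(\gamma|Z|),\\
\zeta_2'&=\gamma\big(v_2-(e^{z_2}-1)\big)+O(|Z|), & \zeta_i'&=\gamma e^sv_i+O(|Z|)\quad(i\ge3),\\
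v'&=-\gamma\Sigma\,(e^{z_j}-1)_{j=2}^m ,
\end{aligned}
$$
uniformly over the admissible games and over large $\gamma$. Hence
$$Y'=\gamma\big(\mathcal F(Y)+O(|s|+|\xi|)\big)+O(|Z|),$$
where $\mathcal F$ is the vector field of
$$
\dot\zeta_2=v_2-(e^{\zeta_2}-1),\qquad \dot\zeta_i=v_i\quad(i\ge3),\qquad \dot v=-\Sigma\,(e^{\zeta_j}-1)_{j=2}^m . \tag{9}
$$

In the second step, we study (9). It is a chain of oscillators that is damped at one end. The energy
$$\mathcal H=\sum_j(e^{\zeta_j}-1-\zeta_j)+\tfrac12v^\top\Sigma^{-1}v$$
has compact sublevel sets and satisfies $\dot{\mathcal H}=-(e^{\zeta_2}-1)^2$. If $\zeta_2$ vanishes on a time interval, then so do $v_2,\zeta_3,v_3,\dots$ in turn, because $\Sigma$ is tridiagonal with nonzero off-diagonal entries. The same holds for the linearization of (9) at $0$.

Let $\Psi_t$ be the flow of (9). The smooth function $\mathcal H-\mathcal H\circ\Psi_1$ is then positive away from $0$, and its Hessian at $0$ is positive definite. Thus
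$$\mathcal V=\mathcal H+\int_0^1\mathcal H\circ\Psi_t\,dt$$
has compact sublevel sets, and on every ball it satisfies $\nabla\mathcal V\cdot\mathcal F\le-c|Y|^2$ and $|\nabla\mathcal V|\le C|Y|$.

In the third step, we return to the full system. For $1\le\Theta\le\gamma$, let
$$\mathcal U=\mathcal V(Y)+s^2+\Theta\gamma\xi^2 .$$
Initially, $\xi=O(\gamma^{-2})$, $v=O(\gamma^{-1})$, and $z$ is bounded. So $\mathcal U$ starts below a constant $\mathcal U_0$ that is independent of $\gamma$ and $\Theta$. The set $\{\mathcal U\le\mathcal U_0\}$ lies in a ball that is also independent of them. On this ball,
$$
\frac{\mathcal U'}\gamma\le-c\big(|Y|^2+\gamma s^2+\Theta\xi^2\big)+C|Y||\xi|+C\Theta|s||Z|+\frac C\gamma|Z|^2 .
$$
Choose $\Theta=\max\{1,(C/c)^2\}$. Young's inequality gives
$$
C|Y||\xi|\le\tfrac c2\big(|Y|^2+\Theta\xi^2\big),\qquad C\Theta|s||Z|\le\tfrac c2\gamma s^2+O(1/\gamma)|Z|^2 .
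$$
Thus $\mathcal U'\le-\frac c4\gamma|Z|^2$ for large $\gamma$, and $Z\to0$. Since $y_0$ stays between positive constants, the change of time is harmless. We conclude that $x\to\bar x$ and $g_i\to\bar g_i$.

The conditions on the initial gains define a nonempty open set. Taking $\mathcal K$ with nonempty interior shows that Problem 2 is solved, and Theorem 2 shows that $n+1$ is minimal for $n\geq4$. ∎

**Remark 2.** For $n\ge4$, controller (8) leaves column $3$ uncontrolled. In the game $A=\lambda X^{-1}$, the target is then unstable if the gains are frozen at their limits, since $P$ has the eigenvalue $\lambda/\rho\in(0,1)$. Stability comes from the adaptation itself. This is why the lower bounds must account for the matrix $K$ of Lemma 4.

## 6 Conclusion

We have bounded the actuation that adaptive-gain control needs to regulate an unknown matrix game to an interior target. For $n\ge4$, the results are as follows, with each quantity minimized separately.

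| | Gains | Most entries in one row | Total entries |
|---|---|---|---|
| Problem 1 | $n$ | $2$ | more than $n+\log_2n-\log_2\log_2n-5$, at least $n+1$, at most $2n-3$ |
| Problem 2 | $n$ | $2$ | $n+1$ |

For $n\le3$, both problems are solved optimally with $n$ gains and one entry per row. For large $n$, a controller that cannot tune its initial gains must therefore act on more entries than one that can, and the difference is unbounded.

Two questions remain. First, we have determined the least total for Problem 1 exactly only for $n=2,3,4$, where it equals $2,3,5$. In general, our bounds are within a factor of two, and we do not know whether $n+o(n)$ entries suffice. Second, we have counted entries without limiting the size of the subsidies. The weights in (2) decay geometrically, so the limit gains in Theorem 1 may be very large, and we have not estimated the horizon $T$. The trade-off between the number of entries and the size of the gains is a natural next problem.
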